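# Iterative Randomization Can Reproduce Gradient Training of Wide Smooth Networks Bit for Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chijiwa et al. [6] proposed to re-sample the pruned weights of a random network, and raised the possibility that this could replace weight optimization without enlarging the network. We prove an existence theorem of this kind under their idealized assumption, in which each weight is chosen with hindsight from $R$ independent draws.

Consider any training algorithm started from Gaussian weights. Suppose that, on a set of high probability, the displacement of each weight is a bounded $\lambda$-Lipschitz function of the initialization. Then $R=\epsilon^{-\lambda^2-o(1)}$ draws reproduce the joint distribution of the trained weights to accuracy $\epsilon$, on the same architecture. The exponent $\lambda^2$ is optimal, and the algorithm needs no injected noise.

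For deep networks with a smooth activation, width $m$, and fixed depth and data, $O(\log m)$ draws reproduce $m/\mathrm{polylog}\,m$ bits of each weight. This holds for the hidden matrices after a fixed number of SGD steps in the feature-learning scaling. It also holds for all weights after any number of gradient steps in the kernel scaling, if the kernel is non-degenerate. For an arbitrary algorithm, we characterize the required number of draws up to a logarithmic factor.

## 1 Introduction

The lottery ticket hypothesis [7] and its strong form [21] suggest that much of learning can be done by selecting among random weights. The strong form has been proved many times, by one general plan: fix a target network, and build each of its weights from several random ones [15, 19, 20]. The random network is then larger than the target, by a factor that grows with the required accuracy.

Chijiwa et al. [6] proposed to pay for accuracy with time instead of size. Their method, IteRand, repeatedly replaces pruned weights by fresh random values. Their theorem brings the overhead down to twice the width and twice the depth, once the number $R$ of draws per weight is at least of order $1/\epsilon$. Aladago and Torresani [1] observed a stronger phenomenon experimentally: a handful of random values per weight gives competitive accuracy on the unchanged architecture.

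However, an argument that treats each weight separately cannot explain this. Matching $B$ bits of one given weight takes about $2^B$ draws. To do better on the same architecture, we must use the fact that training produces a whole distribution of networks, any one of which would serve.

In this paper, we show that a small table of random draws typically contains a member of this distribution, to very high accuracy. Our results are as follows.

- **A sharp law (Theorem 4.1, Proposition 4.3).** For training algorithms that are stable with respect to their Gaussian initialization, $R=\epsilon^{-\lambda^2-o(1)}$ draws suffice, where $\lambda$ is the sensitivity of a single weight. The statement does not refer to the architecture, loss or number of steps. The exponent cannot be improved.
- **A characterization (Theorem 4.2).** For any distribution of trained weights, the number of draws is determined, up to a logarithmic factor, by the densities of its marginals.
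- **Plain gradient training (Section 5).** Wide smooth networks have $\lambda^2=\tilde O(1/m)$ in the two regimes named in the abstract. For polylogarithmically many bits, only a vanishing fraction of their weights needs to be re-sampled at all. We also treat a two-layer mean-field network, whose weights move by a constant amount.

The selected network inherits the test error of the trained one, its learned features, and every other property that survives the final rounding.

## 2 Background

**Notation and setup.** Write $[N]=\{1,\dots,N\}$, and let $\gamma$ be the standard Gaussian law on $\mathbb R$. Logarithms are natural, and Lipschitz constants refer to the Euclidean norm. For $S\subseteq[N]$, the restriction of a vector $y$ to $S$ is $y_S$.

Given a law $\mathcal D$ on $\mathbb R$, a *table* is an array $\xi=(\xi_{i,r})_{i\in[N],r\in[R]}$ of independent draws from $\mathcal D$. Row $i$ lists the initial value of weight $i$ and its $R-1$ re-samplings. A *selection* $\tau\in[R]^N$ gives the weight vector
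$$\xi_\tau=(\xi_{i,\tau_i})_{i\in[N]}.$$
It uses $\sum_i(\tau_i-1)$ re-samplings in total. As in the analysis of [6], the selection may depend on the whole table.

**Theorem 2.1** (informal form of Theorem 4.1 in [6]). *A ReLU network of depth $l$ and width $d$ with bounded weight matrices is $\epsilon$-approximated by pruning a random network of depth $2l$ and width $2d$, given $R=\mathrm{poly}(d,l)/\epsilon$ draws per weight.*

We quote this for comparison and do not use it. Without re-sampling, a logarithmic overhead is necessary for worst-case shallow targets [20]. Our targets are the outputs of a given training algorithm, so that lower bound does not apply.

## 3 Method

### 3.1 Algorithm

We say that a random vector $Y\in\mathbb R^N$ is **reproduced by $R$ draws, with failure probability $\delta$ and cost $c$**, if a copy of $Y$, a table $\xi$ and a selection $\tau$ can be defined on one probability space so that
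$$\mathbb P(\xi_\tau\ne Y)\le\delta,\qquad \mathbb E\sum_i(\tau_i-1)\le c.$$
Such a coupling gives a schedule for IteRand.

> **Algorithm 1.**
> 1. Generate the table $\xi$, and initialize the network with its first column.
> 2. Sample $\tau$ from its conditional law given $\xi$ under the coupling.
> 3. For $r=1,\dots,R-1$, prune the weights with $\tau_i>r$ and replace them by $\xi_{i,r+1}$.
> 4. Return the resulting weights $\xi_\tau$.

The output is within total variation distance $\delta$ of $Y$. We do not claim that step 2 is efficient.

### 3.2 Design of the coupling

The coupling is built from a single property of $Y$. We call $Y$ **$(\kappa,\delta)$-spread** with respect to $\mathcal D$ if, on some probability space carrying a copy of $Y$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta$ and
$$\mathbb P(\mathcal G,\ Y_S\in E)\le\kappa^{|S|}\,\mathcal D^{S}(E)\tag{1}$$
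for every non-empty $S\subseteq[N]$ and every Borel set $E\subseteq\mathbb R^S$.

This is the product-space form of a notion from combinatorics [2, 8]. It allows $Y$ to lie in a set of measure $\kappa^{-N}$, provided that no small group of weights is confined too tightly.

## 4 Theoretical justification

### 4.1 Setup

A training algorithm with fixed data is a measurable map $F:\mathbb R^{N'}\to\mathbb R^N$, where $N'\ge N$. Its input $X\sim\gamma^{N'}$ is the initialization, with layer-wise scale factors placed in the architecture. Its output lists the final values of the first $N$ weights, which are the ones to be reproduced. The displacement of weight $i$ is
$$\Delta_i(\theta)=F_i(\theta)-\theta_i .$$

For $\lambda,b>0$, we call $F$ **$(\lambda,b,\delta)$-stable** if there is a Borel set $G$ with $\gamma^{N'}(G)\ge1-\delta$ on which every $\Delta_i$ is $\lambda$-Lipschitz and satisfies $|\Delta_i|\le b$.

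The law of $F(X)$ may be singular, for example when training reaches zero loss. In that case no finite table reproduces it exactly. We therefore reproduce
$$Y_\epsilon=\sqrt{1-\epsilon^2}\,F(X)+\epsilon Z,\tag{2}$$
where $Z\sim\gamma^N$ is independent of $X$. This perturbation is applied once, after training. In our applications it can be almost exponentially small in the width.

### 4.2 Formulation and main results

**Theorem 4.1 (Main Theorem).** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, and let $F$ be $(\lambda,b,\delta)$-stable. Put*
$$\Lambda=\log\frac{3N}{\delta},\qquad \rho=b+\lambda\sqrt{2\log(1/\epsilon)}+\lambda\sqrt{8\Lambda},\qquad \kappa=\exp\Big(\frac{\rho^2}2+\rho\sqrt{2\Lambda}\Big).$$
*Then $Y_\epsilon$ is reproduced by*
$$R=1+\lceil15\kappa\rceil\lceil\Lambda\rceil$$
*draws from $\gamma$, with failure probability $3\delta$ and cost $52\kappa(\rho N+\sqrt{N\Lambda})$. In particular:*

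1. *$R=\epsilon^{-\lambda^2-o(1)}$ as $\epsilon\to0$ with the other parameters fixed.*
2. *$R=O(\Lambda)$ whenever $b^2+\lambda^2(\log(1/\epsilon)+\Lambda)\le1/\Lambda$.*

The proof passes through the following characterization, which needs no stability assumption.

**Theorem 4.2.** *Let $\mathcal D$ be any law on $\mathbb R$, let $Y$ be any random vector in $\mathbb R^N$, and let $\delta\in[0,1/2]$.*

1. *If $Y$ is reproduced by $R$ draws with failure probability $\delta$, then it is $(R,\delta)$-spread.*
2. *Suppose that $Y$ is $(\kappa,\delta)$-spread with $\kappa\ge1$. For every integer $k\ge1$, it is reproduced by $1+k\lceil15\kappa\rceil$ draws, with failure probability $\delta+Ne^{-k}$ and cost*
$$26\kappa\min\{N,\sqrt{2N(K+1)}\}.$$
*Here $K\ge0$ is any number such that (1) holds for $S=[N]$ with $e^K$ in place of $\kappa^N$.*

The logarithmic gap between the two parts is unavoidable in general. A vector of independent half-normal entries is $(2,0)$-spread with respect to $\gamma$. Reproducing it requires a positive entry in every row of the table, and hence about $\log_2N$ draws.

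The exponent in Theorem 4.1 is already attained by linear regression.

**Proposition 4.3.** *Let $k,n\ge1$ and $N=kn$. There is a least-squares problem whose gradient descent limit $F$ has $\lambda$-Lipschitz displacements with $\lambda^2=1/k$, and for which reproducing $Y_\epsilon$ with failure probability $1/2$ requires $R\ge(16\epsilon)^{-\lambda^2}$ draws from $\gamma$.*

### 4.3 Proof ideas for Theorem 4.1

Consider first the simplest case, where training enforces the single constraint $\sum_i\theta_i=0$ by orthogonal projection. Then $\lambda^2=1/N$, and $Y_\epsilon$ is Gaussian with covariance $I-(1-\epsilon^2)\mathbf 1\mathbf 1^\top/N$. The density of any $s$ of its coordinates with respect to $\gamma^s$ is at most
$$\big(1-(1-\epsilon^2)s/N\big)^{-1/2}\le\epsilon^{-s/N},$$
by the weighted AM–GM inequality. Thus $Y_\epsilon$ is $(\epsilon^{-\lambda^2},0)$-spread. The price $1/\epsilon$ of the constraint is shared among all weights.

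For a nonlinear $F$ we have no formula for the marginals, and $F$ need not be injective. Our proof has two steps.

First, we reveal the initialization gradually, as a Brownian motion. We steer each coordinate towards the current conditional expectation of its trained value. When the remaining uncertainty has size $s$, that expectation moves by only about $\lambda s$. Each halving of $s$ therefore costs steering energy of order $\lambda^2$ per coordinate. Applying Girsanov's change of measure to the coordinates in $S$ alone then proves (1).

Second, we hide a sample in a fresh table and draw a new sample from the posterior, following Mossel et al. [18]. The new sample has the same law, and by (1) most of its coordinates are fresh entries. We repeat this on the remaining coordinates for about $\log N$ rounds.

Complete proofs are in Appendix A.

## 5 Applications to wide networks

**Setup.** The width $m$ tends to infinity, while the depth, input dimension $d$, activation, data and $\eta>0$ are fixed. The constant $C$ and the polylogarithmic factors hidden in $\tilde O$ may depend on all quantities declared fixed.

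We say that $F$ is **reproduced to $B$ bits** if $X$, a Gaussian table and a selection can be coupled so that, with probability $1-o(1)$,
$$\lfloor2^B\xi_{i,\tau_i}\rfloor=\lfloor2^BF_i(X)\rfloor\quad\text{for all }i\in[N].$$

In Sections 5.1 and 5.2 the network is
$$z^1=W^1x,\qquad h^k=\phi(z^k),\qquad z^k=m^{-1/2}W^kh^{k-1}\ \ (2\le k\le l),\qquad f(x)=\alpha\langle a,h^l\rangle .$$
Here $l\ge2$, all weights start as standard Gaussians, and $\phi'$ is bounded and Lipschitz. This includes tanh, softplus and GELU. We call $W^2,\dots,W^l\in\mathbb R^{m\times m}$ the hidden matrices.

### 5.1 Deep networks in the feature-learning scaling

Take $\alpha=1/m$ and step size $\eta m$, which is the maximal update scaling [24]. Train all layers by SGD on a fixed sequence of $T$ examples. Assume that the derivative of the loss is Lipschitz in the prediction.

**Theorem 5.1.** *In this setting, for $1\le B\le m/\log^Cm$, the $N$ entries of the hidden matrices are reproduced to $B$ bits by $O(\log m)$ draws, at cost $\tilde O(N\sqrt{B/m})$.*

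The hidden matrices contain all but $O(m)$ of the $\Theta(m^2)$ weights. The other weights keep their trained values.

### 5.2 Deep networks trained to convergence

Take $\alpha=m^{-1/2}$, which is the kernel scaling [10]. Run gradient descent with step size $\eta$ on $\frac12\sum_{j=1}^n(f(x_j)-y_j)^2$, training any fixed set of layers. Assume that, with probability $1-o(1)$, the initial tangent kernel matrix of those layers has its eigenvalues in a fixed interval $[\mu,\nu]$ with $\mu>0$. Assume also that $\eta\le1/\nu$.

**Theorem 5.2.** *In this setting, the following hold uniformly in the number of steps, including the limit of infinitely many steps.*

1. *For $1\le B\le m/\log^Cm$, all $N$ weights are reproduced to $B$ bits by $O(\log m)$ draws, at cost $\tilde O(N\sqrt{B/m})$.*
2. *If only hidden matrices are trained, the range extends to $B\le N/\log^CN$, and the cost is $\tilde O(\sqrt{BN})$.*

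By part 2, some selection fits the labels with error $\exp(-N/\mathrm{polylog}\,N)$. This is a nonlinear analogue of the exponential accuracy of random subset sums [14]. For most label vectors in $[-1,1]^n$, it is optimal up to the polylogarithm, because a table offers only $R^N$ networks.

### 5.3 Weights that move by a constant

In the two regimes above, each reproduced weight moves by $o(1)$. The method does not require this.

Consider the mean-field network [17]
$$f(x)=\frac1m\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle),$$
with fixed signs $a_j$ and initial weights $w_j\sim\gamma^d$. Let $\phi\in C^3$ have bounded derivatives of orders one to three. Train the $w_j$ by SGD with step size $\eta m$ on a fixed sequence of $T$ examples in the unit ball, where $\eta\|\phi''\|_\infty\le1/2$. Assume that the derivative of the loss is Lipschitz and bounded by $1$, as for the logistic loss.

**Theorem 5.3.** *In this setting, for $1\le B\le m/\log^Cm$, all trained weights are reproduced to $B$ bits by $\exp(O(\sqrt{\log m}))$ draws.*

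Theorems 5.1–5.3 are proved in Appendix B.

## 6 Related work

**Strong lottery tickets.** The first existence proof needed polynomial overhead [15], later reduced to logarithmic overhead [19, 20] and to one extra layer [5]. Xiong et al. [23] lowered the overhead by allowing bounded perturbations of the weights. Kumar and Natale [11] unified the continuous and quantized settings. These results approximate arbitrary bounded targets inside a larger network. The closest works to ours are [6] and the experiments of [1], which use the same table of draws. To our knowledge, no earlier result reproduces the output of noise-free gradient training by such a selection.

**Random selection and gradient descent.** Whitelam et al. [22] relate small random mutations to gradient descent. Havasi et al. [9] encode a sample of the weights by choosing among random candidates for entire blocks. In our setting each scalar weight has its own short list, and the trained law may be almost singular. Belrose and Scherlis [4] measured the Jacobian of trained weights with respect to the initialization, and found many singular values close to one. Our stability condition bounds the rows of this Jacobian minus the identity.

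**Spread measures and stochastic control.** The spread lemma is due to Alweiss et al. [2] and Frankston et al. [8]. Lemma A.1 and its iteration adapt the Bayesian proof of [18], and Theorem 4.2 should be read as a law-preserving version of that lemma. Bounding a density through the energy of a drift goes back to Föllmer; see [12]. The drift in Lemma A.3 is familiar from tracking problems with a random terminal target [3]. The network estimates follow the spirit of [13, 24]. Our main contribution is that stability to the initialization implies spreadness, with the sharp exponent.

## 7 Limitations

(1) Our results are existence theorems. The selection sees the whole table, and we do not show that the score updates of IteRand find it.

(2) The guarantee holds for each training task separately. It is not simultaneous over all target networks.

(3) The selected network is dense. Pruning serves only to mark the weights to be re-sampled.

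(4) Section 5 does not cover ReLU, for which gradient descent is discontinuous in the initialization. It keeps the depth and data fixed, and Theorems 5.1 and 5.3 also fix the number of steps.

(5) We do not claim that the factor $\Lambda$ in Theorem 4.1 is necessary when $\kappa$ is close to one.

## 8 Conclusion

The number of re-samplings needed to replace a training algorithm is governed by the marginal densities of its output. For stable algorithms, it grows with the accuracy at most as $\epsilon^{-\lambda^2-o(1)}$, and this exponent is sharp. In the wide deep networks studied here, logarithmically many draws per weight therefore contain a trained network, bit for bit, with no extra width or depth. Finding it efficiently remains open.

## Appendix A. Proof of the main theorem

### A.1 From spreadness to selection

Assume for now that $\mathcal D$ has finite support. For any array $z$ of values in the support, let $p(z)$ be the product of the probabilities of its entries.

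A *partial vector* $A$ assigns values to the coordinates in a subset of $[N]$, its domain. We write $|A|$ for the size of the domain. A random partial vector is *$\kappa$-spread* if, for every $U\subseteq[N]$ and every assignment $y$ on $U$,
$$\mathbb P(U\subseteq\operatorname{dom}A,\ A_U=y)\le\kappa^{|U|}p(y).$$

**Lemma A.1.** *Let $A$ be $\kappa$-spread, and let $V$ be an independent table with $r\ge e^2\kappa$ columns. There are a copy $A'$ of $A$ and a common restriction $A''$ of $A$ and $A'$ such that:*

- *$A'_i$ occurs in row $i$ of $V$ for every $i\in\operatorname{dom}A'\setminus\operatorname{dom}A''$;*
- *$\mathbb E|A''|\le\mathbb E|A|/e$.*

**Proof.** A *placement* is a partial map $j$ from $[N]$ to $[r]$. It reads a partial vector $z_j$ from a table $z$.

Choose $J_i\in[r]$ uniformly and independently for $i\in\operatorname{dom}A$. Let $\hat V$ be $V$ with entry $(i,J_i)$ overwritten by $A_i$. Writing $Q$ for the law of $A$, we have
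$$\mathbb P(J=j,\ \hat V=z)=p(z)\,w_z(j),\qquad w_z(j)=\frac{Q(z_j)}{r^{|j|}p(z_j)}.$$
Thus $L(z)=\sum_jw_z(j)$ is the likelihood ratio of $\hat V$ to $V$. In particular, $\mathbb E\log L(\hat V)\ge0$.

Draw $J'$ from $w_{\hat V}/L(\hat V)$, conditionally independently of everything else given $\hat V$. Then $(J',\hat V)$ has the law of $(J,\hat V)$, so $A'=\hat V_{J'}$ is a copy of $A$.

For a placement $j$, let $U(j)$ be the set on which $j$ and $J$ are both defined and agree. Put $A''=A_{U(J')}$. Outside $U(J')$, the placement $J'$ reads entries that were not overwritten. This proves the first claim.

By Jensen's inequality and $\mathbb E\log L(\hat V)\ge0$,
$$\mathbb E|A''|\le\mathbb E\log\sum_j\frac{w_{\hat V}(j)}{L(\hat V)}e^{|U(j)|}\le\mathbb E\log\sum_jw_{\hat V}(j)e^{|U(j)|}.\tag{3}$$

Condition on $(A,J)$, and fix $j$ with domain $S$ and $U(j)=U$. The entries of $\hat V_j$ on $S\setminus U$ are independent draws from $\mathcal D$. Hence
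$$\mathbb E[w_{\hat V}(j)\mid A,J]=\frac{Q\{a:\operatorname{dom}a=S,\ a_U=A_U\}}{r^{|S|}p(A_U)}.$$
At most $r^{|S|-|U|}$ placements have this $S$ and $U$. Summing over $S\supseteq U$ and using spreadness bounds their total by $(\kappa/r)^{|U|}$.

The conditional expectation of the last sum in (3) is therefore at most
$$\sum_{U\subseteq\operatorname{dom}A}(e\kappa/r)^{|U|}\le(1+1/e)^{|A|}\le e^{|A|/e}.$$
One more application of Jensen's inequality finishes the proof. ∎

The next lemma handles the first column. It uses Marton's inequality [16]: any law $\nu$ can be coupled with a product law $\upsilon$ on $N$ coordinates so that the expected Hamming distance is at most $\sqrt{N\,\mathrm{KL}(\nu\|\upsilon)/2}$.

**Lemma A.2.** *Let $A$ have full domain and law $Q$, and let $V$ be an independent table with one column. There are $A'$ and $A''$ as in Lemma A.1, with the size bound replaced by*
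$$\mathbb E|A''|\le\sqrt{2N\,\mathrm{KL}(Q\|\mathcal D^N)}.$$

**Proof.** Let $J$ be independent with the uniform law $\upsilon$ on $\{1,2\}^N$. Form a two-column array $\hat V$ by putting $A_i$ in position $J_i$ of row $i$, and $V_i$ in the other position.

Let $\nu$ be the conditional law of $J$ given $\hat V$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu\|\upsilon)\le\mathrm{KL}\big(\mathrm{law}(\hat V,J)\,\|\,\mathcal D^{2N}\otimes\upsilon\big)=\mathrm{KL}(Q\|\mathcal D^N).$$

The law $\upsilon$ is invariant under flipping all coordinates. By Marton's inequality and the triangle inequality, $\nu$ and its flip can be coupled at expected distance at most $\sqrt{2N\,\mathrm{KL}(\nu\|\upsilon)}$. So we can choose $J'$, also with conditional law $\nu$, such that $U=\{i:J'_i=J_i\}$ has at most this conditional expected size.

Put $A'=\hat V_{J'}$ and $A''=A_U$. Then $A'$ has law $Q$, equals $A$ on $U$, and equals $V$ elsewhere. Jensen's inequality gives the bound. ∎

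**Proof of Theorem 4.2.** For part 1, take $\mathcal G=\{\xi_\tau=Y\}$. Each of the $R^{|S|}$ fixed selections on $S$ has law $\mathcal D^S$, so a union bound gives (1). We prove part 2 in three steps.

*Step 1: iteration.* Let $\mathcal D$ have finite support, and put $r=\lceil15\kappa\rceil\ge e^2\cdot2\kappa$. We claim that any $2\kappa$-spread partial vector $A$ can be coupled with a table of $kr$ columns, with the following property. For each $0\le j\le k$, the expected number of $i\in\operatorname{dom}A$ for which $A_i$ is absent from the first $jr$ entries of row $i$ is at most $e^{-j}\mathbb E|A|$.

The claim is trivial for $k=0$. For $k\ge1$, apply Lemma A.1. Since $A''$ is a restriction of $A$, and $A$ is independent of $V$, the conditional law of $A''$ given any value of $V$ is $2\kappa$-spread.

Apply the induction hypothesis to each of these conditional laws. Sample the later columns from the resulting coupling, given $A''$ and $V$. They have the law of a table for every value of $V$, so they are independent of $V$. The copy $A'$ and the combined table prove the claim.

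*Step 2: finite support.* Let $Q$ be the law of $Y$ given $\mathcal G$. Since $\mathbb P(\mathcal G)\ge1/2$, this law is $2\kappa$-spread and satisfies $\mathrm{KL}(Q\|\mathcal D^N)\le K+1$.

Use Lemma A.2 for the first column. Its remainder $A''$ has expected size at most
$$s=\min\{N,\sqrt{2N(K+1)}\},$$
and is again $2\kappa$-spread given that column. Apply Step 1 to it conditionally, as above.

Let $\tau_i$ be the first position at which the required value occurs in row $i$, or $1$ if there is none. Some value is missing with probability at most $Ne^{-k}$. Since $r\le16\kappa$, the cost is at most
$$r\sum_{j\ge0}e^{-j}s\le26\kappa s.$$
On $\mathcal G^c$, use an independent table and $\tau\equiv1$. Mixing the two couplings adds at most $\delta$ to the failure probability.

*Step 3: general $\mathcal D$.* Take finite-valued Borel maps $\pi_n:\mathbb R\to\mathbb R$ that converge pointwise to the identity. Applying $\pi_n$ to every coordinate preserves the hypotheses, with $\mathcal D$ replaced by its image. Step 2 gives couplings $(Y^n,\xi^n,\tau^n)$.

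The laws of $Y^n$ and $\xi^n$ converge weakly to the required ones, and $\tau^n$ lies in a fixed finite set. Hence a subsequence of the couplings converges weakly. The set $\{\xi_\tau=Y\}$ is closed, and the cost is a bounded continuous function. Both bounds therefore pass to the limit. ∎

### A.2 From stability to spreadness

Extend each $\Delta_i$ from $G$ to a $\lambda$-Lipschitz function on $\mathbb R^{N'}$ by McShane's theorem, and truncate it to $[-b,b]$. We work with these extensions, which changes nothing on the event $X\in G$.

Let $\beta$ be a standard Brownian motion in $\mathbb R^{N'}$ on $[0,1]$, with filtration $(\mathcal F_t)$. Put $c=\sqrt{1-\epsilon^2}$, and realize the variables in (2) as
$$X=\beta_{c^2}/c,\qquad Z_i=(\beta_{i,1}-\beta_{i,c^2})/\epsilon .$$
Then
$$Y_{\epsilon,i}=\beta_{i,1}+c\Delta_i(X).\tag{4}$$

**Lemma A.3.** *For each $i\in[N]$ there is a continuous adapted process $u_i$ such that*
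$$\int_0^1u_{i,t}\,dt=c\Delta_i(X),\qquad \mathbb P\big(\|u_i\|_{L^2[0,1]}>\rho\big)\le e^{-\Lambda}.$$

**Proof.** We drop the index $i$. Let $M_t=\mathbb E[c\Delta(X)\mid\mathcal F_t]$, so that $|M_0|\le b$.

The function $y\mapsto c\Delta(y/c)$ is $\lambda$-Lipschitz, and so are its Gaussian convolutions. By Itô's formula, $dM_t=\langle v_t,d\beta_t\rangle$ with $\|v_t\|\le\lambda$, and $v_t=0$ for $t>c^2$. Define
$$u_t=M_0+\int_0^t\frac{dM_s}{1-s}.$$
Then $d[(1-t)u_t]=dM_t-u_t\,dt$. Integrating gives $\int_0^1u_t\,dt=M_1=c\Delta(X)$.

To bound the norm, we compare $u$ with a Gaussian process. Let $\beta'$ be an independent scalar Brownian motion, and define $\zeta$ on $[0,c^2]$ by
$$\lambda\,d\zeta_t=dM_t+\sqrt{\lambda^2-\|v_t\|^2}\,d\beta'_t,\qquad\zeta_0=0 .$$
By Lévy's characterization, $\zeta$ is a Brownian motion. The Gaussian process
$$\Gamma_t=\int_0^{t\wedge c^2}\frac{d\zeta_s}{1-s}$$
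satisfies $u-M_0=\lambda\,\mathbb E[\Gamma\mid\beta]$. Moreover,
$$\mathbb E\|\Gamma\|_{L^2}^2=\int_0^{c^2}\frac{ds}{1-s}=2\log(1/\epsilon).$$

The operator $h\mapsto\big(t\mapsto\int_0^th(s)(1-s)^{-1}ds\big)$ on $L^2[0,1]$ has adjoint $g\mapsto\big(s\mapsto(1-s)^{-1}\int_s^1g\big)$. By Hardy's inequality, its norm is at most $2$. Gaussian concentration therefore gives, for $a\ge0$,
$$\mathbb E\exp(a\|\Gamma\|_{L^2})\le\exp\big(a\sqrt{2\log(1/\epsilon)}+2a^2\big).$$
By conditional Jensen, $\|u-M_0\|_{L^2}/\lambda$ obeys the same bound. By Chernoff's inequality, it exceeds $\sqrt{2\log(1/\epsilon)}+\sqrt{8\Lambda}$ with probability at most $e^{-\Lambda}$. ∎

**Lemma A.4.** *$Y_\epsilon$ is $(\kappa,2\delta)$-spread with respect to $\gamma$, and one can take $K=N\rho^2+\Lambda$.*

**Proof.** Put
$$Y_{i,t}=\beta_{i,t}+\int_0^tu_{i,s}\,ds,\qquad \ell_{i,t}=\int_0^tu_{i,s}\,d\beta_{i,s}+\frac12\int_0^tu_{i,s}^2\,ds .$$
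By (4), the process $Y$ equals $Y_\epsilon$ at time $1$.

Let $\mathcal G$ be the event that $X\in G$ and that, for all $i$,
$$\|u_i\|_{L^2}\le\rho,\qquad\int_0^1u_i\,d\beta_i\le\rho\sqrt{2\Lambda},\qquad\sum_{j=1}^N\int_0^1u_j\,d\beta_j\le\rho\sqrt{2N\Lambda}.$$
A continuous local martingale started at zero exceeds $a$, while its quadratic variation is at most $v$, with probability at most $e^{-a^2/2v}$. Together with Lemma A.3, this gives
$$\mathbb P(\mathcal G^c)\le\delta+(2N+1)e^{-\Lambda}\le2\delta .$$
On $\mathcal G$ we have
$$\ell_{i,1}\le\log\kappa\ \text{ for all }i,\qquad\sum_i\ell_{i,1}\le\frac{N\rho^2}2+\rho\sqrt{2N\Lambda}\le K.\tag{5}$$

Fix $S\subseteq[N]$, and put $\mathcal E_t=\exp(-\sum_{i\in S}\ell_{i,t})$. Then $d\mathcal E_t=-\mathcal E_t\sum_{i\in S}u_{i,t}\,d\beta_{i,t}$.

Let $\varphi\ge0$ be smooth and compactly supported on $\mathbb R^S$. Define
$$\Phi(t,y)=\int\varphi(y+\sqrt{1-t}\,z)\,d\gamma^S(z).$$
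By Itô's formula, the drift of $\Phi(t,Y_{S,t})$ is $\langle\nabla\Phi,u_S\rangle$. In the product $\Phi(t,Y_{S,t})\mathcal E_t$, this drift is cancelled by the cross-variation. The product is thus a non-negative local martingale, and hence a supermartingale. It follows that
$$\mathbb E[\varphi(Y_{S,1})\,\mathcal E_1]\le\int\varphi\,d\gamma^S .$$
This inequality between finite measures extends to indicators of Borel sets.

By (5), on $\mathcal G$ we have $\mathcal E_1\ge\kappa^{-|S|}$, and also $\mathcal E_1\ge e^{-K}$ when $S=[N]$. This proves (1) and the claim about $K$. ∎

**Proof of Theorem 4.1.** Combine Lemma A.4 with Theorem 4.2, taking $k=\lceil\Lambda\rceil$. The failure probability is at most $2\delta+Ne^{-\Lambda}\le3\delta$. Since $\Lambda\ge1$, the cost is at most
$$26\kappa\sqrt{2N(N\rho^2+\Lambda+1)}\le52\kappa(\rho N+\sqrt{N\Lambda}).$$
For claim 1, note that $\log\kappa=\lambda^2\log(1/\epsilon)+O(\sqrt{\log(1/\epsilon)})$. Under the hypothesis of claim 2, Cauchy–Schwarz gives $\rho^2\le11/\Lambda$, so $\kappa=O(1)$. ∎

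### A.3 Proof of Proposition 4.3

Split $[N]$ into $n$ groups of size $k$. Let $A$ be the $n\times N$ matrix whose rows are the group indicators divided by $\sqrt k$. Gradient descent on $\frac12\|A\theta\|^2$, with step size in $(0,1]$, converges to $F(\theta)=\theta-A^\top A\theta$. Each displacement is $k^{-1/2}$-Lipschitz.

We have $AY_\epsilon=\epsilon AZ$ with $AZ\sim\gamma^n$. So $\|AY_\epsilon\|\le2\epsilon\sqrt n$ with probability at least $3/4$.

The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence a fixed selection satisfies $\|A\xi_\tau\|\le2\epsilon\sqrt n$ with probability at most $(2\sqrt e\,\epsilon)^n\le(4\epsilon)^n$.

Reproduction with failure probability $1/2$ therefore requires $R^{kn}(4\epsilon)^n\ge1/4$. This gives $R^k\ge1/(16\epsilon)$. ∎

## Appendix B. Details for the applications

### B.1 From accuracy to bits

Suppose that $Y$ is reproduced by $R=N^{o(1)}$ Gaussian draws with failure probability $o(1)$. Suppose also that
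$$\|Y-F(X)\|_\infty\le2^{-B}N^{-2}\quad\text{with probability }1-o(1).\tag{6}$$
Adjoin $X$ to the coupling through its conditional law given $Y$.

A Gaussian draw lies within $2^{-B}N^{-2}$ of the grid $2^{-B}\mathbb Z$ with probability $O(N^{-2})$. With probability $1-o(1)$, none of the $NR$ draws does. Hence $F$ is reproduced to $B$ bits.

Now let $F$ be $(\lambda,\lambda,o(1))$-stable with $\lambda\le1$. We may assume $\delta\ge1/N$, so that $\Lambda=O(\log N)$. Take $\epsilon=2^{-B}N^{-3}$. Then $Y_\epsilon$ satisfies (6), because
$$\|Y_\epsilon-F(X)\|_\infty\le\epsilon(\|Z\|_\infty+\|F(X)\|_\infty).$$
If $\lambda^2(B+\log N)\log N=O(1)$, Theorem 4.1 gives $\kappa=O(1)$, $R=O(\log N)$ and cost $\tilde O(\lambda N\sqrt B+\sqrt N)$.

For Theorems 5.1 and 5.2 it thus suffices to prove stability with $\lambda=b=\tilde O(m^{-1/2})$. For part 2 of Theorem 5.2, where $N=\Theta(m^2)$, we need $\lambda=b=\tilde O(1/m)$.

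### B.2 Estimates for wide networks

Call a set $G$ of initializations *typical* if it has probability $1-o(1)$. Let $G^+$ be its neighborhood of radius $\log^2m$. By the standard bound on Gaussian matrices, we may assume $\|W^k\|_{\rm op}\le3\sqrt m$ on $G^+$.

We call a function of the initialization *tame* if the following holds on $G^+$ for some typical $G$:

- for a vector in $\mathbb R^m$: it is $\tilde O(1)$-Lipschitz, and its entries are $\tilde O(1)$;
- for a scalar: it is $\tilde O(m^{-1/2})$-Lipschitz, and its value is $\tilde O(1)$.

**Lemma B.1.** *The vectors $a$ and $W^1x$ are tame. Tameness is preserved by:*

1. *sums, entrywise products, multiplication by tame scalars, and fixed Lipschitz functions applied entrywise;*
2. *the map $(u,v)\mapsto\langle u,v\rangle/m$;*
3. *multiplication by $m^{-1/2}W^k$ or its transpose, where $W^k$ is an initial hidden matrix, provided that the resulting vector has exchangeable entries.*

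**Proof.** The first sentence follows from Gaussian tail bounds. Rules 1 and 2 follow from the product rule and the bound $\|v\|=\tilde O(\sqrt m)$ for tame vectors.

For rule 3, put $y=m^{-1/2}Wv$. At two points of $G^+$,
$$\|y-y'\|\le m^{-1/2}\|W-W'\|_{F}\|v\|+3\|v-v'\|.$$
So, for some $L=\tilde O(1)$, the vector $y$ is $L$-Lipschitz and satisfies $\|y\|\le L\sqrt m$ on $G^+$.

By exchangeability, for every $j$,
$$\mathbb P(\|y\|\le L\sqrt m,\ |y_j|>2L)\le1/4.$$
An $L$-Lipschitz extension of $y_j$ from $G$ therefore has its median in $[-2L,2L]$.

Gaussian concentration of these extensions and a union bound give $\|y\|_\infty\le2L+L\log m$ on a typical subset of $G$. The Lipschitz bound extends this, with an extra term $L\log^2m$, to the neighborhood of that subset. ∎

Define the backward vectors
$$g^l=a\odot\phi'(z^l),\qquad g^k=\phi'(z^k)\odot m^{-1/2}(W^{k+1})^\top g^{k+1}.$$
The gradients are
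$$\nabla_af=\alpha h^l,\qquad\nabla_{W^1}f=\alpha g^1x^\top,\qquad\nabla_{W^k}f=\alpha m^{-1/2}g^k(h^{k-1})^\top\ \ (k\ge2).\tag{7}$$
Permuting the neurons of a layer preserves the initial law and commutes with training. All vectors below therefore have exchangeable entries.

### B.3 Proof of Theorem 5.1

Let $\chi_s$ be the derivative of the loss at step $s$. By (7), the hidden matrices satisfy
$$W^k_t=W^k_0-\eta m^{-1/2}\sum_{s<t}\chi_s\,g^k_s(h^{k-1}_s)^\top.\tag{8}$$
Consequently,
$$m^{-1/2}W^k_tv=m^{-1/2}W^k_0v-\eta\sum_{s<t}\chi_s\,g_s^k\,\frac{\langle h_s^{k-1},v\rangle}m,$$
and similarly for the transpose. The outer layers satisfy
$$a_t=a_0-\eta\sum_{s<t}\chi_sh^l_s,\qquad W^1_tx=W_0^1x-\eta\sum_{s<t}\chi_s\langle x_s,x\rangle g^1_s .$$
The prediction at step $t$ is $\langle a_t,h^l_t\rangle/m$.

Thus every $h^k_t$, $g^k_t$ and $\chi_t$ is obtained by a fixed number of the operations in Lemma B.1, and is tame. By (8), each entry of $W^k_T-W^k_0$ is $\tilde O(m^{-1/2})$ and $\tilde O(m^{-1/2})$-Lipschitz on a typical set. Section B.1 completes the proof. ∎

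### B.4 Proof of Theorem 5.2

Let $r(\theta)\in\mathbb R^n$ be the residual. Let $D(\theta)$ be its Jacobian, with the columns of untrained weights set to zero. Gradient descent reads $\theta_{t+1}=\theta_t-\eta D_t^\top r_t$.

By (7) and Lemma B.1, the following hold on $G^+$ for a typical $G$.

- The full Jacobian of $r$ has norm $\tilde O(1)$.
- $D$ is $\tilde O(m^{-1/2})$-Lipschitz in Frobenius norm.
- Every column of $D$ has norm and Lipschitz constant at most $\omega$. Here $\omega=\tilde O(m^{-1/2})$ in general, and $\omega=\tilde O(1/m)$ if only hidden matrices are trained.

Shrink $G$ so that, on $G$, the eigenvalues of $DD^\top$ lie in $[\mu,\nu]$ and $\|r\|\le\log m$. The second condition is typical: given $h^l$, each output is Gaussian with variance $\|h^l\|^2/m=O(1)$.

*Convergence.* Let $\bar D_t$ be the average of $D$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then
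$$r_{t+1}=(I-\eta\bar D_tD_t^\top)\,r_t.\tag{9}$$
In the ball of radius $\log^2m$ about $\theta_0\in G$, the matrix $D$ varies by $o(1)$. So within this ball $\|D\|_{\rm op}=O(1)$, and the matrix in (9) has norm at most $q=1-\eta\mu/2$.

By induction, $\|r_t\|\le q^t\log m$, and the path has length $O(\log m)$. It therefore stays in the ball and converges. Also,
$$|\Delta_i|\le\eta\omega\sum_t\|r_t\|=\tilde O(\omega).$$

*Sensitivity.* Take $\theta_0,\theta'_0\in G$ at distance $d_0$. If $d_0>1$, the bound on $|\Delta_i|$ already gives the Lipschitz estimate. Otherwise, put
$$e_t=\|r_t-r'_t\|,\qquad d_*=\sup_t\|\theta_t-\theta_t'\|<\infty.$$
The segment between the two initializations lies in $G^+$, so $e_0=\tilde O(d_0)$. Comparing the two runs in (9) and in the update rule gives
$$e_{t+1}\le qe_t+\tilde O(m^{-1/2})q^td_*,\qquad d_*\le d_0+O(1)\sum_te_t+\tilde O(m^{-1/2})d_* .$$
Sum the first inequality over $t$ and insert it into the second. For large $m$, both $d_*$ and $\sum_te_t$ are then $\tilde O(d_0)$. Hence, for any number of steps,
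$$|\Delta_i(\theta_0)-\Delta_i(\theta'_0)|\le\eta\omega\sum_t\big(e_t+d_*\|r'_t\|\big)=\tilde O(\omega)\,d_0 .$$
Section B.1 completes the proof. ∎

### B.5 Proof of Theorem 5.3

We first record that spreadness survives changes of variables on small blocks.

**Lemma B.2.** *Let $Y=(Y_1,\dots,Y_m)$, with blocks $Y_j\in\mathbb R^d$, be $(\kappa,\delta)$-spread with respect to $\gamma$, where $\kappa\ge1$. Suppose that $Y_j\in\Omega_j$ for all $j$ with probability at least $1-\delta'$. Suppose that each $H_j:\mathbb R^d\to\mathbb R^d$ pushes $\gamma^d|_{\Omega_j}$ forward to a measure at most $L\,\mathcal D^d$, where $L\ge1$. Then $(H_j(Y_j))_j$ is $(\kappa^dL,\delta+\delta')$-spread with respect to $\mathcal D$.*

**Proof.** Intersect $\mathcal G$ with the event that all $Y_j\in\Omega_j$. A set $S$ of coordinates meets at most $|S|$ blocks. Apply (1) to the union of these blocks, push forward, and integrate out the coordinates outside $S$. ∎

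For $\chi\in[-1,1]^T$, let $H_j(\cdot\,;\chi)$ be the composition, over $t=0,\dots,T-1$, of the maps
$$w\mapsto w-\eta a_j\chi_t\,\phi'(\langle w,x_t\rangle)\,x_t .$$
Each map differs from the identity by a bounded $\frac12$-Lipschitz function. So $H_j(\cdot\,;\chi)$ is a diffeomorphism that moves points by $O(1)$. Both it and its inverse have first and second derivatives in $(w,\chi)$ of size $O(1)$.

Let $\chi(\theta)$ be the sequence of loss derivatives along the run started at $\theta=(w_j)_j$. The trained neuron $j$ is $H_j(w_j;\chi(\theta))$. For two initializations,
$$|\chi_t-\chi_t'|\le\frac{O(1)}m\sum_j\|w_j-w'_j\|+O(1)\max_{s<t}|\chi_s-\chi'_s| .$$
By induction, $\chi$ is $O(m^{-1/2})$-Lipschitz. With $\bar\chi=\mathbb E\chi(X)$, Gaussian concentration gives $\|\chi-\bar\chi\|\le m^{-1/2}\log m$ on a typical set.

Put $\bar H_j=H_j(\cdot\,;\bar\chi)$ and
$$\Psi_j(w,\chi)=\bar H_j^{-1}(H_j(w;\chi))-w .$$
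This function vanishes at $\chi=\bar\chi$ and has bounded first and second derivatives. Hence $\Psi_j$ and $\partial_w\Psi_j$ are $O(\|\chi-\bar\chi\|)$, while $\partial_\chi\Psi_j=O(1)$.

It follows that the map
$$\tilde F_j(\theta)=w_j+\Psi_j(w_j,\chi(\theta))$$
is stable with $\lambda=b=\tilde O(m^{-1/2})$. The true training map is $F_j=\bar H_j\circ\tilde F_j$.

Let $\tilde Y$ be the vector (2) for $\tilde F$, with $\epsilon=2^{-B}N^{-3}$ and $N=md$. By Lemma A.4, it is $(O(1),o(1))$-spread. With probability $1-o(1)$, all its blocks lie in a centered ball $\Omega$ of radius $O(\sqrt{\log m})$.

The map $\bar H_j$ moves points by $O(1)$, and its Jacobian determinant is bounded below. So it pushes $\gamma^d|_\Omega$ to a measure at most $\exp(O(\sqrt{\log m}))\,\gamma^d$.

By Lemma B.2 and Theorem 4.2, the vector $(\bar H_j(\tilde Y_j))_j$ is reproduced by $\exp(O(\sqrt{\log m}))$ draws with failure probability $o(1)$. It satisfies (6), because each $\bar H_j$ is $O(1)$-Lipschitz. Section B.1 completes the proof. ∎
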